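# Composition without Classification: Minimax Recovery of the Posterior Simplex on a Large Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled samples with different class proportions are often collected in order to measure those proportions. Multiclass Classification without Labels (CWoLa) obtains them by training a mixture classifier and locating the vertices of its posterior simplex. We determine how much data any method needs for this task when the features take $d$ values and have no further structure. We fix the numbers of classes $K$ and of mixtures, assume a well-conditioned mixing matrix, and let at most a fraction $\eta$ of each class lie outside its anchor region, with $\eta$ bounded away from one. For $K\ge3$ we find the minimax error, up to constants, for every sample size $n\le d$. A fixed small error takes
$$\Theta\Big(d^{4/5}+\frac{\sqrt\eta\,d}{\log(e+\eta d^{2/5})}\Big)$$
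samples. Two classes with disjoint supports take only $\Theta(d^{2/3})$, so a third class changes the exponent. All these sample sizes are $o(d)$, and at such sizes no learner can guarantee a constant advantage over chance in classification.

## 1 Introduction

Many scientific measurements are fractions: the share of gluon jets in a collider sample, or of spiral galaxies in a survey. Classifiers are a common way to obtain them, but the labels of individual objects are then only an intermediate step. It is natural to ask whether that step costs more data than the measurement requires.

We consider $M$ observed mixtures $q_m=\sum_{k=1}^K\pi_{mk}p_k$ of $K$ latent classes. Each example comes with its mixture identity. The classes $p_k$ and the mixing matrix $\Pi=(\pi_{mk})$ are unknown, and the target is $\Pi$.

Building on binary CWoLa [14], Bonnet-Guerrini, Ioannou-Nikolaides, Petersen and Piuri [5] show that the mixture posterior lies in a simplex whose vertices determine $\Pi$. The vertices are identifiable if each class has an *anchor region*, where no other class occurs. Their procedures first learn a classifier and then read off $\Pi$. Their guarantee concerns the population law, and leaves open how many samples are needed and whether learning a classifier is necessary.

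We settle both questions for features in an alphabet of size $d$, with $M$ and $K$ fixed and $\Pi$ well conditioned. Our contributions are:

- For $K\ge3$ and $n\le d$, we prove matching lower and upper bounds on the error in $\Pi$, including logarithmic factors. They are uniform in the non-anchor mass $\eta\in[0,\eta_0]$, for any fixed $\eta_0<1$.
- For disjoint classes, we show that the sample complexity is $d^{2/3}$ when $K=2$ and $d^{4/5}$ for every $K\ge3$. Any fixed overlap $\eta\in(0,1)$ raises both to $d/\log d$.
- We give a family of disjoint classes whose proportions can be recovered from $O(d^{2/3})$ samples, while a constant advantage over chance takes $\Omega(d)$ samples even with labels.

## 2 Related Work

**Identifiability from unlabeled mixtures.** Recovery under anchor-type conditions is established for mutual contamination models [9], for latent label shift [16], and through the posterior simplex [5, 7]. Lee et al. [13] treat disjoint classes by finding their supports. Convergence rates such as Scott's [17] use uniform convergence over a class of sets that contains an anchor region. For arbitrary subsets of our alphabet this class has VC dimension $d$, so such bounds need $n\gtrsim d$. We know of no earlier $o(d)$ guarantee or sharp lower bound for $\Pi$ in this model.

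**Topic models and demixing.** On a finite alphabet, mixtures correspond to documents and classes to topics [16]. The minimax $\ell_1$ rate for the topics is $\sqrt{d/n}$ up to logarithms [4, 10], and Fan et al. [8] study smooth component densities. Klopp et al. [11] estimate topic weights with logarithmic dependence on $d$. They assume a pure document for each topic, which here would mean labeled data.

**Repeated observations.** Three conditionally independent views identify a mixture of linearly independent components [1], whereas two leave a rotational ambiguity [2]. Our views are repeated occurrences of a symbol. Hiding rare symbols behind frequent ones is the idea behind the $d^{2/3}$ lower bound for closeness testing [3, 19]. We combine it with the rotational ambiguity.

**Sublinear estimation.** Logarithmic savings through polynomial methods are known for support size and related functionals [15, 18, 20]. Kong and Valiant [12] estimate the performance of linear predictors before they can be learned. The closest technical precedent is Carpentier et al. [6], who estimate the smallest mean of a Gaussian sequence when many coordinates attain it. We borrow two of their devices: composing a Chebyshev polynomial with an exponential, and constructing moment-matched priors by duality. In their model every coordinate is observed. In ours most symbols are unseen and their frequencies are unknown, which leads to different rates.

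## 3 Composition without Classification

We address two questions: (Q1) *How accurately can any method recover the mixing matrix?* and (Q2) *Which statistic attains that accuracy?*

**Setup and Assumptions.** We observe $n$ independent pairs $(X,S)$, where $S\in[M]$ is the mixture identity and $X\in[d]$. The conditions are quantitative versions of those in [5].

- **(A1)** *Shared classes:* given $S=m$, $X$ has law $\sum_k\pi_{mk}p_k$.
- **(A2)** *Conditioning:* $\Pi\in\mathbb R^{M\times K}$ is row-stochastic, with $K$-th singular value at least $\sigma$. We call such a matrix *admissible*.
- **(A3)** *Anchor mass:* $p_k(\mathcal X_k)\ge1-\eta$ for every $k$, where $\mathcal X_k=\{x:p_k(x)>0,\ p_j(x)=0\text{ for }j\ne k\}$.
- **(A4)** *Uniform sampling:* $S$ is uniform.

Thus $\eta=0$ means that the classes have disjoint supports. We fix $M\ge K\ge2$ and $\eta_0<1$. We also fix $\sigma>0$ small enough that some row-stochastic matrix has $K$-th singular value greater than $\sigma$. Constants $c$, $C$ and those implicit in $\asymp$ depend only on $(M,K,\sigma,\eta_0)$ unless stated otherwise, and $d$ exceeds such a constant.

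Let $\operatorname{dist}(\hat\Pi,\Pi)$ be the Frobenius distance minimized over column permutations. The *minimax error* $R(n,d,\eta)$ is the infimum of all $\varepsilon$ for which some estimator, possibly randomized, satisfies $\mathbb P\{\operatorname{dist}(\hat\Pi,\Pi)\le\varepsilon\}\ge3/4$ in every model obeying A1–A4.

We recall the geometry of [5, Theorems 1 and 3]. Let $v_k$ be the $k$-th column of $\Pi$, normalized to sum to one, and let $V=[v_1,\dots,v_K]$. By Bayes' rule, the posterior $g^\star(x)=\mathbb P(S=\cdot\mid X=x)$ lies in $\operatorname{conv}V$ and equals $v_k$ on $\mathcal X_k$. Moreover $\Pi=V\operatorname{diag}(V^+\mathbf 1)$, where $V^+$ is the pseudoinverse.

### 3.1 Minimax recovery of the simplex

The following results answer Q1. Their proofs are in Appendix A.

**Theorem 1 (Multiclass Composition Rate).** *Let $K\ge3$, $1\le n\le d$ and $0\le\eta\le\eta_0$. Put $\ell=\log(e+\eta\sqrt n)$ and $\xi=d/(n\ell)$. Then*
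$$R(n,d,\eta)\asymp\min\Big\{1,\ \frac{d^2}{n^{5/2}}+\eta\,(\xi+\xi^2)\Big\}.$$
*The upper bound also holds for $K=2$.*

The first term is sampling noise. The second is the cost of not knowing which symbols are anchors. With two disjoint classes the noise term improves.

**Theorem 2 (Binary Composition Rate).** *Let $K=2$ and $1\le n\le d$. Then*
$$R(n,d,0)\asymp\min\{1,\ d/n^{3/2}\}.$$
*For fixed $\eta\in(0,1)$, $R(n,d,\eta)\asymp\min\{1,d/(n\log d)\}$, with constants that also depend on $\eta$.*

**Corollary 3 (Sample Complexity).** *Let $K\ge3$ and fix a sufficiently small $\varepsilon>0$. For large $d$, uniformly in $\eta\in[0,\eta_0]$, the least $n$ with $R(n,d,\eta)\le\varepsilon$ is*
$$\Theta_\varepsilon\Big(d^{4/5}+\frac{\sqrt\eta\,d}{\log(e+\eta d^{2/5})}\Big).$$

**Geometric Intuition.** If a symbol $x$ appears three times, its three mixture identities are independent draws from $g^\star(x)$. Such collisions reveal third moments of the posterior cloud, even if no point of the cloud can be located. Each class produces at least order $n^3/d^2$ triples.

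Pairs are not enough, since two vertices can slide along their common line while the first two moments stay fixed. A third class, concentrated on about $n$ symbols, adds noise of order $\sqrt n$ to the triple counts and reveals nothing about this motion. Balancing $n^3/d^2$ against $\sqrt n$ gives $d^{4/5}$. When $K=2$, a class that creates this much noise also reveals its own vertex, and pairs then locate the other one.

Overlapping symbols can create order $\eta n$ misleading triples, which suggests the threshold $\sqrt\eta\,d$. Reweighting the collisions gains a further logarithm.

### 3.2 Recovery and Limitations

To answer Q2, we use signed weights that amplify rare symbols. Let $T_j$ be the Chebyshev polynomial of degree $j$. For integers $r\ge3$ and $h\ge2$, put $L=2rh$ and define the following polynomials on $[0,1]$:
$$F(s)=\frac{1-T_h(1-2s)}{2h^2s},\qquad Q(s)=\mathbb P\{\mathrm{Bin}(2r-3,\,1-F(s))\ge r-1\}.$$
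Expand $Q(1-z)=\sum_{j=0}^Lu_jz^j$. With the convention $0^0=1$, set
$$\omega(0)=0,\qquad \omega(N)=N\sum_{j=0}^Lu_j(1-j/L)^{N-1}\quad(N\ge1).$$

A *$(w,\eta)$-cloud* of an admissible matrix is a measure $\nu=\sum_kw_k\delta_{v_k}+\rho$, where all $w_k\ge w$ and $\rho$ is a nonnegative measure on $\operatorname{conv}V$ of mass at most $\eta$. Its moment tensor is $\Phi(\nu)=\int g^{\otimes r}d\nu(g)$.

> **Algorithm 1: Collision simplex fitting**
>
> **Input:** the sample, $\eta$, and parameters $r,h,w$ (chosen in Appendix A.1).
>
> 1. Keep the first $\mathrm{Poi}(n/2)$ examples, or all of them if this number exceeds $n$. Let $N_x$ count the occurrences of $x$.
> 2. Split the occurrences of $x$ into $\lfloor N_x/r\rfloor$ disjoint $r$-tuples. Let $U_x$ be the average of $e_{S_1}\otimes\dots\otimes e_{S_r}$ over these tuples, or zero if there are none.
> 3. Form $\hat\Phi=\frac2n\sum_x\omega(N_x)U_x$.
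> 4. Minimize $\|\hat\Phi-\Phi(\nu)\|_F$ over admissible matrices and their $(w,\eta)$-clouds. **Return** the matrix.

**Scope and Failure Modes.** (i) The estimator is given $K$, $\sigma$, $d$ and $\eta$, and we make no claim about its running time. (ii) We do not track the dependence on $M$, $K$ or $\sigma$. (iii) The lower bounds apply to every method, including the post-hoc and bottleneck procedures of [5]. They are worst-case bounds over unstructured features, so smoothness or a good pretrained representation can circumvent them.

## 4 Examples and analysis

The experiments in [5] sample with replacement from a finite labeled pool. If each image is treated as a symbol, this is a model with $\eta=0$ and, for balanced pools, symbol probabilities of order $1/d$. In such models the repeated images alone carry the composition.

**Proposition 4 (Flat Pools).** *Let $K\ge2$ and $n\le d$. Consider models obeying A1–A4 with $\eta=0$ and $\mathbb P(X=x)\le2K/d$ for all $x$.*

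*(i) Some estimator has $\operatorname{dist}(\hat\Pi,\Pi)\le Cd/n^{3/2}$ with probability at least $3/4$ in all these models.*

*(ii) For every learner, even one given $\Pi$ and the labels of its sample, there is such a model in which its classifier $\hat y$ satisfies*
$$\mathbb E\max_{\varsigma}\frac1K\sum_kp_k\{\hat y=\varsigma(k)\}\le\frac1K+C\Big(\frac nd+\frac1{\sqrt d}\Big),$$
*where $\varsigma$ ranges over permutations of the classes.*

For $d^{2/3}\ll n\ll d$, the composition is therefore recovered consistently while aligned accuracy stays at chance. Table 1 collects the regimes.

| Target | Setting | Order of samples |
|---|---|---|
| $\Pi$ | $K=2$, $\eta=0$ | $d^{2/3}$ |
| $\Pi$ | $K\ge3$, $\eta\le d^{-2/5}$ | $d^{4/5}$ |
| $\Pi$ | $K\ge3$, $\eta=d^{-\beta}$, fixed $0<\beta<2/5$ | $d^{1-\beta/2}/\log d$ |
| $\Pi$ | $K\ge2$, fixed $\eta\in(0,1)$ | $d/\log d$ |
| Labels | $K\ge2$, $\eta=0$, $\Pi$ known | at least $d$ |

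*Table 1: Worst-case sample size for a fixed small error in $\Pi$, or a fixed advantage over chance.*

## 5 Discussion and conclusion

On a large alphabet, the vertices of the posterior simplex can be found with fewer samples than any useful classifier requires. The saving is polynomial for disjoint classes and exactly logarithmic under a fixed amount of overlap. The anchor assumption gives identifiability in both cases, so this difference is invisible at the population level.

Open problems include the dependence on $K$ and $M$, adaptation to unknown $\eta$, and the exact binary rate when $\eta$ tends to zero with $d$.

## A Proofs for Sec. 3

Throughout, $\tau=n/d\le1$. We may assume $n\ge\sqrt d$, so that $n$ is large. Indeed, all claimed rates equal one for $n\le2\sqrt d$, and $R$ is bounded and nonincreasing in $n$.

We use three classical facts about polynomials.

- $T_j(1+s)\ge1+j^2s$ for $s\ge0$.
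- A polynomial of degree at most $L\ge1$ that is bounded by one on $[0,1]$ has coefficients of total absolute value at most $C^L$.
- Markov's inequality: a real or complex polynomial $p$ of degree at most $L$ satisfies $\max_{[0,W]}|p'|\le(2L^2/W)\max_{[0,W]}|p|$.

### A.1 Proof of Theorem 1 (Multiclass Composition Rate): upper bound

Here $K\ge2$. We first show that moments control vertices.

**Lemma 5.** *Let $\nu,\nu'$ be $(w,\eta)$-clouds of $\Pi,\Pi'$ with $\|\Phi(\nu)-\Phi(\nu')\|_F\le\zeta$. Then*
$$\operatorname{dist}(\Pi,\Pi')\le C\,\frac{\eta+C^r\zeta}{r^2w}.$$

*Proof.* The matrices $V,V'$ have $K$-th singular value at least $\sigma/M$. Suppose $v_k$ is at distance $\delta_k>0$ from $\operatorname{conv}V'$, with nearest point $\bar v$. The affine function
$$y(g)=\frac{\langle\bar v-v_k,\ g-\bar v\rangle}{\sqrt2\,\delta_k}$$
is nonnegative on $\operatorname{conv}V'$, is at most one on the probability simplex, and equals $-\delta_k/\sqrt2$ at $v_k$. Define
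$$P(g)=(V^+g)_k^2\,\big[1-T_{r-2}(1-2y(g))\big].$$
Then $P\ge0$ on $\operatorname{conv}V'$ and $P\le2$ on $\operatorname{conv}V$. Also $P(v_j)=0$ for $j\ne k$, and $P(v_k)\le-(r-2)^2\delta_k$.

Homogenizing with $\sum_mg_m=1$ gives $P(g)=\langle A,g^{\otimes r}\rangle$ with $\|A\|_F\le C^r$. Hence
$$0\le\int P\,d\nu'\le\int P\,d\nu+C^r\zeta\le-w(r-2)^2\delta_k+2\eta+C^r\zeta.$$
By symmetry, the two simplices are within Hausdorff distance $\delta=C(\eta+C^r\zeta)/(r^2w)$. We may assume $\delta$ is small, since $\operatorname{dist}$ is bounded.

Write $V'=VB+O(\delta)$ and $V=V'B'+O(\delta)$ with $B,B'$ column-stochastic. Then $BB'=I+O(\delta)$. Since $(BB')_{kk}\le\max_jB_{kj}$, each $k$ has an index $j$ with $B_{kj}\ge1-C\delta$, and so $v'_j=v_k+O(\delta)$. For small $\delta$ this matching is a permutation. Finally, $V\mapsto V\operatorname{diag}(V^+\mathbf 1)$ is Lipschitz on these matrices. ∎

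**The weights.** Writing $s=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, we have
$$F(s)=\frac{\sin^2h\vartheta}{h^2\sin^2\vartheta}=1-\frac2{h^2}\sum_{i,j=1}^h\sin^2((i-j)\vartheta)\in[0,1].$$
If $h\vartheta\le\pi/2$, use $\sin u\ge2u/\pi$ on $[0,\pi/2]$ and $\sum(i-j)^2\ge h^4/8$. Otherwise $h^2s\ge h^2\sin^2(\pi/2h)\ge2$, so $F\le1/2$. Together these give
$$1-F(s)\ge\min\{1/2,\ h^2s/10\}.\tag{1}$$
The polynomial $Q$ takes values in $[0,1]$ and vanishes to order at least $r-1$ at zero. It is at least $1/2$ when $F\le1/2$. For $r=3$ it is at least $(1-F)^2$.

Let $\psi(t)=Q(1-e^{-t/L})$. For $N\sim\mathrm{Poi}(t)$, the identity $\mathbb E[N(1-u)^{N-1}]=te^{-ut}$ gives
$$\mathbb E\,\omega(N)=t\psi(t).$$
The right side is $O(t^r)$ at zero, so $\omega(N)=0$ for $N<r$.

Put $D=\sum_j|u_j|\le C^L$. Then $|\omega(N)|\le DN$. Also $|\omega(N+1)-\omega(N)|\le2D$, because $Nu(1-u)^{N-1}\le1$ for $u\in[0,1]$.

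**Mean and variance.** The truncation in step 1 has probability $o(1)$, so we analyze the untruncated sample. Let $\mu$ be the law of $X$ and $t_x=n\mu(x)/2$. The counts $N_x\sim\mathrm{Poi}(t_x)$ are independent. Given the counts, the identities attached to $x$ are independent draws from $g^\star(x)$. Therefore
$$\mathbb E\hat\Phi=\Phi(\nu),\qquad\nu=\sum_x\mu(x)\psi(t_x)\,\delta_{g^\star(x)}.$$
Conditioning on $N_x$ bounds the total variance of $\omega(N_x)U_x$ by
$$\mathbb E\Big[\frac{\omega(N_x)^2}{\lfloor N_x/r\rfloor};\ N_x\ge r\Big]+\operatorname{Var}\omega(N_x)\le(2r+4)D^2t_x.$$
Thus $\|\hat\Phi-\Phi(\nu)\|_F\le C^L/\sqrt n$ with probability at least $0.9$.

**Mass at the vertices.** Since $0\le\psi\le1$, the non-anchor symbols contribute mass at most $\eta$ to $\nu$. Each column of $\Pi$ has sum at least $\sigma$, so $\mu(\mathcal X_k)\ge\gamma:=(1-\eta_0)\sigma/M$. Symbols with $\mu(x)<\gamma/(2d)$ carry mass at most $\gamma/2$. Hence
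$$\mu\{x\in\mathcal X_k:\ t_x\ge\gamma\tau/4\}\ge\gamma/2.\tag{2}$$
For these symbols, $s=1-e^{-t_x/L}$ satisfies $h^2s\ge\gamma\tau h/(16r)$. By (1), $\nu$ is a $(w,\eta)$-cloud of $\Pi$ with
$$w=c\min\{1,\tau h\}^2\ \text{ if }r=3,\qquad\text{or}\qquad w=\gamma/4\ \text{ if }\tau h\ge80r/\gamma.$$
The fitted cloud is at least as close to $\hat\Phi$ as $\nu$ is. Lemma 5 therefore gives, with probability at least $3/4$,
$$\operatorname{dist}(\hat\Pi,\Pi)\le C\,\frac{\eta+C_1^{rh}/\sqrt n}{r^2w}.\tag{3}$$

**Choice of parameters.** Choose $c_1$ with $C_1^{c_1}\le e^{1/2}$, and put $\ell_0=\max\{4,6/c_1\}$.

If $\ell\le\ell_0$, then $\eta\le C/\sqrt n$. Taking $r=3$ and $h=2$ in (3) gives $Cd^2/n^{5/2}$.

If $\ell>\ell_0$, then $C_1^{rh}\le e^{\ell/2}\le\eta\sqrt n$ whenever $rh\le c_1\ell$. Put $c_2=\sqrt{c_1\gamma/160}$ and distinguish two cases.

- If $c_2/\sqrt\xi<3$, take $r=3$ and $h=\lfloor c_1\ell/3\rfloor$. Then (3) is at most $C\eta\max\{1,\xi^2\}\le C'\eta\xi^2$.
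- Otherwise take $r=\lfloor c_2/\sqrt\xi\rfloor$ and $h=\lceil80r/(\gamma\tau)\rceil$. Then $rh\le160r^2/(\gamma\tau)\le c_1\ell$, and (3) is at most $C\eta\xi$. ∎

### A.2 Proof of Theorem 1 (Multiclass Composition Rate): lower bound

**A rotation that preserves two moments.** Fix a positive row-stochastic matrix $\Pi^\circ$ with columns $\pi_k$ and $K$-th singular value greater than $\sigma$. After a small perturbation, we may assume
$$\pi_{11}\pi_{22}\ne\pi_{12}\pi_{21},\qquad\pi_{11}\pi_{21}\ne\pi_{12}\pi_{22}.$$
For complex $|\varphi|\le1/10$, put
$$z_1=\pi_1\cos\varphi+\pi_2\sin\varphi,\qquad z_2=\pi_2\cos\varphi-\pi_1\sin\varphi,$$
$$a_1=\cos\varphi+\sin\varphi,\qquad a_2=\cos\varphi-\sin\varphi.$$
Then $a_1^2+a_2^2=2$, $\|z_k/a_k\|_\infty\le2$, and
$$a_1z_1+a_2z_2=\pi_1+\pi_2,\qquad z_1z_1^\top+z_2z_2^\top=\pi_1\pi_1^\top+\pi_2\pi_2^\top.\tag{4}$$
Let $\Pi(\varphi)$ be $\Pi^\circ$ with its first two columns replaced by $a_1z_1$ and $a_2z_2$. It is admissible for small real $\varphi$.

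The quantity $J(\Pi)=\log\frac{\Pi_{11}\Pi_{22}}{\Pi_{12}\Pi_{21}}$ is invariant under rescaling rows and columns, and
$$\frac{d}{d\varphi}J(\Pi(\varphi))\Big|_{\varphi=0}=(\pi_{11}\pi_{22}-\pi_{12}\pi_{21})\Big(\frac1{\pi_{12}\pi_{22}}-\frac1{\pi_{11}\pi_{21}}\Big)\ne0.$$

For an entire function $f$ on $\mathbb C^M$ with values in a Hilbert space and $f(0)=0$, define
$$\Lambda_{\varphi,t}(f)=\frac1t\sum_{k=1}^2\big[a_k^2f(tz_k/a_k)-f(t\pi_k)\big].$$
This is analytic in $(\varphi,t)$. It vanishes at $\varphi=0$, and by (4) it is $O(t^2)$ at $t=0$. Suppose $\|f\|\le B$ at all arguments that occur for $|\varphi|\le1/10$ and $|t|=s$. Schwarz's lemma in each variable gives
$$\|\Lambda_{\varepsilon,t}(f)\|\le CB\,\varepsilon t^2/s^3\qquad(0<\varepsilon\le1/10,\ 0<t\le s).\tag{5}$$

**Two priors.** From now on let $t=4(K+1)\tau$ and $W=4(K+1)\ell\ge t$. With $\varphi_0=0$ and $\varphi_1=\varepsilon$, define measures on $\mathbb R_+^M$ by
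$$\nu_i=\sum_{k=1}^2\frac{a_k^2}t\,\delta_{tz_k/a_k}\Big|_{\varphi=\varphi_i}+\sum_{k=3}^K\frac1W\,\delta_{W\pi_k}+\rho_i.$$
Here $\rho_i$ is a nonnegative measure on the cone spanned by the columns of $\Pi(\varphi_i)$. It will describe the non-anchor symbols.

Let $\mathrm{Poi}(\lambda)$ denote the product Poisson mass function on $\mathbb N^M$, extended to complex $\lambda$ by its formula. For a positive vector $\lambda^\circ$, use the Hilbert norm $\|u\|_{\lambda^\circ}^2=\sum_j|u(j)|^2/\mathrm{Poi}(\lambda^\circ)(j)$. Summing the series gives
$$\|\mathrm{Poi}(\lambda)\|_{\lambda^\circ}^2=\exp\Big(\sum_m|\lambda_m-\lambda_m^\circ|^2/\lambda_m^\circ\Big).\tag{6}$$
Set $f(\lambda)=\mathrm{Poi}(\lambda)-\mathrm{Poi}(0)$. This function is locally bounded and entire in each coordinate, hence entire. Put $\Delta=\int f\,d(\nu_1-\nu_0)$.

**Lemma 6.** *Let $K\ge2$. There is $c_0>0$ with the following property. Suppose $0<\varepsilon\le c_0$ and $\int(t+\|\lambda\|_\infty)\,d\rho_i\le c_0\eta$ for $i=0,1$. Suppose also that $\nu_0\ge w\delta_{\lambda^\circ}$ and $16n\|\Delta\|_{\lambda^\circ}^2\le w$ for some $w>0$. Then $R(n,d,\eta)\ge c\varepsilon$.*

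*Proof.* The mass of $\nu_i$ is at most $(K+1)/t=d/(4n)$. Under hypothesis $i$, draw $\lambda_1,\dots,\lambda_d$ independently from $(4n/d)\nu_i$, placing the remaining probability at zero. Observe independent count vectors with laws $\mathrm{Poi}(\lambda_x)$.

*Indistinguishability.* The laws $P_i$ of one count vector satisfy $P_1-P_0=(4n/d)\Delta$ and $P_0\ge(4nw/d)\mathrm{Poi}(\lambda^\circ)$. So $d\,\chi^2(P_1\|P_0)\le1/4$. The two product laws are within total variation distance $\frac12\sqrt{e^{1/4}-1}<0.3$.

*Valid models.* Write $\lambda_x=\Pi(\varphi_i)\theta_x$ with $\theta_x\ge0$, and let $Z=\sum_x\theta_x$. The $k$-th displayed atom of $\nu_i$ contributes only to $Z_k$, with mean $4n$ and variance at most $8nW=o(n^2)$. The contribution of $\rho_i$ has mean at most $Cc_0\eta n$.

Apply the Chebyshev and Markov tail bounds. If $c_0$ is small, then with probability at least $0.98$, every $Z_k/(4n)$ is within a prescribed small constant of one, and at most a fraction $\eta$ of $Z_k$ comes from $\rho_i$. On this event define
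$$p_k(x)=\theta_{xk}/Z_k,\qquad\Pi=\operatorname{diag}(\Pi(\varphi_i)Z)^{-1}\,\Pi(\varphi_i)\operatorname{diag}(Z).$$
This model satisfies A1–A3, its matrix is close to $\Pi^\circ$, and $q_m(x)$ is proportional to $\lambda_{xm}$.

In random order, the counts for mixture $m$ form a Poisson number of independent draws from $q_m$, with mean at least $2n$. Except with probability $o(1)$, they suffice to simulate $n$ examples satisfying A4.

*Separation.* We have $J(\Pi)=J(\Pi(\varphi_i))$ exactly. Near $\Pi^\circ$, the function $J$ is Lipschitz and the identity permutation attains $\operatorname{dist}$. Matrices arising under the two hypotheses are therefore at distance at least $3c\varepsilon$, for some $c>0$. An estimator with error $c\varepsilon$ would identify $i$ with probability at least $0.7$ under each hypothesis. This would force total variation distance at least $0.4$, a contradiction. ∎

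**The noise term.** Let $K\ge3$. Since $R$ is nondecreasing in $\eta$, take $\eta=0$ and $\rho_i=0$. Then $W$ is a constant and $\Delta=\Lambda_{\varepsilon,t}(f)$. Use $\lambda^\circ=W\pi_3$ and $w=1/W$. Equations (5) and (6), with $s=W$, give $\|\Delta\|_{\lambda^\circ}\le C\varepsilon\tau^2$. Lemma 6 applies with $\varepsilon=c\min\{1,d^2/n^{5/2}\}$.

**The overlap term.** Now let $\eta>0$. We use the non-anchor symbols to match further moments. The next lemma controls how much mass this takes.

**Lemma 7.** *Let $L\ge1$, $b=W/L^2$ and $A\ge b$. Suppose a polynomial $P$ of degree at most $L$ satisfies $|P(y)|\le A+y_1+y_2$ on $[0,W]^2$. Then $|P(y+z)|\le C(A+y_1+y_2)$ for all $y\in[0,W]^2$ and complex $z$ with $\|z\|_\infty\le b$.*

*Proof.* First take one variable, with $|p(y)|\le A+y$ on $[0,W]$. Fix $y_0\in[0,W]$. Let $\tilde p(y)=(p(y)-p(y_0))/(y-y_0)$ and $H=\max_{[0,W]}|\tilde p|$.

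At points of $[0,W]$ with $|y-y_0|\ge b/8$, we have $|\tilde p(y)|\le17(A+y_0)/b$. Every point of $[0,W]$ is within $b/4$ of such a point, and Markov's inequality gives $|\tilde p'|\le2H/b$. Hence $H\le17(A+y_0)/b+H/2$.

Iterating Markov's inequality and summing the Taylor series gives $|\tilde p(y_0+z)|\le e^2H$ for $|z|\le b$. Thus $|p(y_0+z)|\le(1+34e^2)(A+y_0)$. Apply this to each variable in turn. ∎

Keep $\lambda^\circ=W\pi_3$ and $w=1/W$. By (6), $\|f(\lambda)\|_{\lambda^\circ}\le e^{C_2W}$ for $\|\lambda\|_\infty\le4W$. Put $L=\lceil2(C_2+2)W\rceil$, and let $f_{>L}$ be $f$ minus its Taylor polynomial of degree $L$ at zero. Cauchy's estimate bounds the homogeneous term of degree $j$ by $e^{C_2W}(\|\lambda\|_\infty/4W)^j$. Therefore
$$\|f_{>L}(\lambda)\|_{\lambda^\circ}\le e^{-2W}\|\lambda\|_\infty\qquad(\|\lambda\|_\infty\le2W).\tag{7}$$

Let $b=W/L^2$, so that $b/t\asymp\xi$. For a small constant $c_3$, set
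$$\varepsilon=c_3\min\{1,\ \eta\max(\xi,\xi^2)\},\qquad\kappa=\varepsilon\min\{t/b,\ (t/b)^2\}.$$
Then $\varepsilon\le c_3\min\{1,\xi\}$ and $\kappa\le Cc_3\eta$.

Define $Ey=y_1z_1(\varepsilon)+y_2\pi_2$. Since $\pi_2=z_1(\varepsilon)\sin\varepsilon+z_2(\varepsilon)\cos\varepsilon$, the set $E([0,W]^2)$ lies in the cones of both $\Pi(0)$ and $\Pi(\varepsilon)$. In these coordinates $z_k/a_k$ equals $e_k+O(|\varphi|+\varepsilon)$ and has maximum norm at most two.

Let $P$ be a real polynomial of degree at most $L$ on the plane spanned by $\pi_1,\pi_2$. Suppose $P(0)=0$ and $|P(Ey)|\le t+y_1+y_2$ on $[0,W]^2$. We claim that
$$|\Lambda_{\varepsilon,t}(P)|\le C\kappa.\tag{8}$$

- If $t\le b/2$, Lemma 7 with $A=b$ and $y=0$ gives $|P(Ez)|\le Cb$ for $\|z\|_\infty\le b$. Then (5), with $s=b/2$, gives the bound $C\varepsilon(t/b)^2$.
- If $t>b/2$, Lemma 7 with $A=2t$ and $y=te_k$ gives $|\Lambda_{\varphi,t}(P)|\le C$ for complex $|\varphi|\le cb/t$. This disc contains $\varepsilon$ when $c_3$ is small. Schwarz's lemma in $\varphi$ gives the bound $C\varepsilon t/b$.

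This proves (8). Identify each $P$ with the continuous function $P(Ey)/(t+y_1+y_2)$ on $[0,W]^2$. The Hahn–Banach and Riesz theorems then give a signed measure $\rho$ on $E([0,W]^2)$ such that
$$\int P\,d\rho=\Lambda_{\varepsilon,t}(P),\qquad\int(t+\|\lambda\|_\infty)\,d|\rho|\le C\kappa,$$
for all polynomials $P$ of degree at most $L$ with $P(0)=0$.

Let $\rho_0$ and $\rho_1$ be the positive and negative parts of $\rho$. Then $\nu_0$ and $\nu_1$ agree on all moments of orders $1,\dots,L$, so
$$\Delta=\Lambda_{\varepsilon,t}(f_{>L})-\int f_{>L}\,d\rho.$$
Apply (7), and (5) with $s=W$. Since $b,t\le W$,
$$\|\Delta\|_{\lambda^\circ}\le Ce^{-2W}\big(\varepsilon(t/W)^2+\kappa\big)\le Ce^{-2W}\kappa.\tag{9}$$
As $e^W\ge\eta\sqrt n$, we obtain $nW\|\Delta\|_{\lambda^\circ}^2\le C\kappa^2/\eta^2\le Cc_3^2$. For small $c_3$, Lemma 6 gives
$$R(n,d,\eta)\ge c\min\{1,\eta(\xi+\xi^2)\}.$$
Together with the noise term, this proves Theorem 1. ∎

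### A.3 Proof of Theorem 2 (Binary Composition Rate)

**Lower bound for $\eta=0$.** Use Lemma 6 with $\rho_i=0$, $\lambda^\circ=t\pi_1$ and $w=1/t$. Put $s=\sqrt{Wt}\ge t$, recalling that $W$ is constant here. By (6), $\|f(\lambda)\|_{\lambda^\circ}\le C$ for $\|\lambda\|_\infty\le2s$. So (5) gives $\|\Delta\|_{\lambda^\circ}\le C\varepsilon\sqrt t$. The lemma applies with $\varepsilon=c\min\{1,1/(\tau\sqrt n)\}$.

**Upper bound for $\eta=0$.** We may assume that $n\tau^2$ exceeds a large constant. Poissonize as in A.1. For $r\in\{2,3\}$, let $\hat\Psi_r$ be the unweighted sum of $e_{S_1}\otimes\dots\otimes e_{S_r}$ over the disjoint $r$-tuples of all symbols. Let $n_{rk}=\sum_{x\in\mathcal X_k}\lfloor N_x/r\rfloor$ and $n_r=\sum_kn_{rk}$. The totals $n_r$ are observed.

The variable $\lfloor N_x/r\rfloor$ has mean of order $t_x\min\{1,t_x\}^{r-1}$, and variance at most a constant times that mean. By (2), $\mathbb En_{rk}\ge cn\tau^{r-1}$. By Cauchy–Schwarz, $(\mathbb En_2)^2\le Cn\,\mathbb En_3$. Given the counts, the tuples are independent. Hence, with probability at least $0.8$, for both values of $r$ and all $k$,
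$$n_{rk}\asymp\mathbb En_{rk},\qquad n_2\le C\sqrt{nn_3},\qquad\Big\|\hat\Psi_r-\sum_kn_{rk}v_k^{\otimes r}\Big\|_F\le5\sqrt{n_r}.\tag{10}$$
Return any admissible $\Pi'$ whose vertices, with some nonnegative weights, satisfy the last inequality for both values of $r$.

Label the classes so that $n_{31}\ge n_3/2$, and put $\delta=n_3^{-1/2}\le C/(\tau\sqrt n)$. Contract one index of the true and fitted third-order tensors with the first row of $V^+$. This gives
$$v_1v_1^\top=V'\operatorname{diag}(\beta)V'^\top+O(\delta)$$
for some $\beta\in\mathbb R^2$. Multiplying by $\mathbf 1$ shows that $v_1=V'\beta+O(\delta)$ and $\beta_1+\beta_2=1+O(\delta)$. Applying $V'^+$ on both sides of the display shows that $\beta_1\beta_2=O(\delta)$. After relabeling, $v_1'=v_1+O(\delta)$.

Choose a vector $u$ of bounded norm with $\langle u,v_1'\rangle=0$ and $\langle u,v_2\rangle=1$. Contracting the second-order tensors with $u$ gives, for some scalar $\alpha$,
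$$n_{22}v_2=\alpha v_2'+O(\sqrt{n_2}+n_2\delta)=\alpha v_2'+O(\sqrt n).$$
Summing coordinates yields $\alpha=n_{22}+O(\sqrt n)$. Hence $\|v_2-v_2'\|\le C\sqrt n/n_{22}\le C/(\tau\sqrt n)$. Both vertices, and therefore $\Pi$, are recovered within $Cd/n^{3/2}$.

**Fixed $\eta>0$.** Since $\sqrt d\le n\le d$, we have $\ell\asymp\log d$. The upper bound follows from A.1, because $d^2/n^{5/2}=O(\xi)$ when $\xi\le1$.

For the lower bound, repeat the overlap construction of A.2 with $\lambda^\circ=W\mathbf 1$, a vector in both cones. Add $w\delta_{\lambda^\circ}$, with $w=\kappa/W$, to both $\rho_i$. This leaves $\Delta$ unchanged and adds at most $2\kappa$ to the integrals in Lemma 6. By (9), $n\|\Delta\|_{\lambda^\circ}^2/w\le C\kappa/\eta^2$. The lemma applies once $c_3$ is small in terms of $\eta$. ∎

### A.4 Proof of Corollary 3 (Sample Complexity)

Let $y=\eta d^{2/5}$ and $n_0=\lceil d^{4/5}(1+\sqrt y/\log(e+y))\rceil$. This is the claimed order, and $n_0=O(d/\log d)$.

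Put $G(n)=d^2/n^{5/2}+\eta\xi^2$. At $n=n_0$ we have $\ell\asymp\log(e+y)$, and therefore $G(n_0)\asymp1$. By Theorem 1, $R(n,d,\eta)\ge c$ for all $n\le n_0$.

For an integer $j\ge1$ we have $G(jn_0)\le G(n_0)/j^2$. Also $\eta\xi\le\sqrt G$. Theorem 1 gives $R(jn_0,d,\eta)\le C/j$ as long as $jn_0\le d$. Take $j=\lceil C/\varepsilon\rceil$ and $d$ large. ∎

## B Proof of Proposition 4 (Flat Pools)

*(i)* We may again assume that $n\tau^2$ is large. The derivation of (10) holds for every $K$. Since $t_x\le K\tau$, all $n_{3k}$ now have order $n\tau^2$. Fit a $(cn\tau^2,0)$-cloud to $\hat\Psi_3$ by minimum distance. Lemma 5, with $r=3$ and $\zeta=C\tau\sqrt n$, bounds the error by $C/(\tau\sqrt n)$.

*(ii)* Fix an admissible $\Pi$ and form $B=\lfloor d/K\rfloor$ blocks of $K$ symbols. In each block, assign the symbols to the classes by an independent uniform bijection. Let $p_k$ be uniform on the symbols of class $k$. Every resulting model has $\eta=0$ and $\mathbb P(X=x)\le1/B\le2K/d$.

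A labeled sample touches at most $n$ blocks, and these contribute at most $n/B$ to the accuracy. Given the sample, the bijections in the other blocks remain independent and uniform. For each fixed $\varsigma$, their contribution has mean at most $1/K$ and variance at most $1/B$. Maximizing over the $K!$ permutations adds at most $K!/\sqrt B$ in expectation. The bound holds on average over the bijections, and hence for at least one model. ∎
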